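# The shortest estimation paths for the tail index from geometric records

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth the trajectory of a tail index estimator can be when it is computed from the discretized values of geometric records. Smoothness is measured by $\Lambda_n$, the total distance that the estimate travels after the $n$-th geometric record. For the maximum likelihood estimator of Alcalde, Gouet, Lafuente, López and Sanz, this distance is infinite under Pareto sampling.

Let $\sigma^2/n$ be the Cramér–Rao bound, and suppose that a consistent estimator has mean squared error asymptotic to $r\sigma^2/n$ and $\mathbb E\Lambda_n\sim\ell\sigma/\sqrt n$. In the Pareto model, for almost every tail index, we prove that $\ell\ge1.3069\ldots$ and find the smallest $r$ compatible with each $\ell$, in terms of Dawson's integral. In particular, $r\ge1+1/(3\ell^2)$.

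Every point of this frontier is attained by an explicit estimator, for all continuous Pareto-type distributions whose slowly varying part satisfies $xL'(x)/L(x)=\mathrm o((\log x)^{-1/2})$. Some restriction on the tail is necessary: an estimator that is consistent for all Pareto-type distributions has a path of infinite length under one of them, even if it uses the complete sample.

**Keywords:** Tail index, Pareto-type distributions, Geometric records, Total variation, Cramér–Rao bound, Dawson's integral

## 1 Introduction

When heavy-tailed data are monitored over time, the estimate of the tail is revised again and again. If a reserve or a safety margin is tied to that estimate, each revision has a cost. It then matters both how accurate the estimate is and how much it moves.

A distribution function $F$ is of Pareto type, with tail index $\gamma>0$, if
$$\overline F(x):=1-F(x)=x^{-\gamma}L(x)$$
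for a slowly varying function $L$. Classical estimators of $\gamma$ use upper order statistics (Hill [13]) or record values (Berred [4]).

Alcalde et al. [1] recently proposed an estimator based on the geometric records of Eliazar [9], that is, on the observations that exceed a fraction $\delta$ of the current maximum. They proved its consistency and asymptotic normality. One of the three advantages they emphasize is that its trajectories are smoother than those of Hill's estimator, which they illustrate by simulation.

In this paper, we find how far this smoothness can be improved with the same data. We measure a trajectory by its length, the sum of the absolute values of all revisions. Unlike the largest jump or the sum of squared jumps, the length cannot be reduced by spreading each revision over several time steps.

The answer is governed by a rescaled Dawson integral,
$$Q(x):=e^{-x^2/2}\int_0^xe^{t^2/2}\,dt,$$
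which attains its maximum at $c_*=1.3069\ldots$. Let $r$ and $\ell$ be the normalized mean squared error and the normalized expected remaining length (Definition 1.1). The optimal pairs form the curve
$$(r,\ell)=\left(\frac{c}{Q(c)},\frac1{Q(c)}\right),\qquad 0<c\le c_*. \tag{1}$$

- In the Pareto model, no consistent estimator based on the sample of [1] improves on this curve, except on a null set of values of $\gamma$ (Theorem 2.4).
- Each point is attained by leaving the estimate unchanged until a confidence interval pushes it. This holds under a tail condition weaker than that of [1] (Theorem 3.3).
- Without a condition on the tail, finite length cannot be guaranteed (Theorem 3.4).

The sample of [1] does not include the record times, and neither does our lower bound. Feuerverger and Hall [10] showed that record times add substantial information to record values.

Criteria involving a whole sequence of estimates have been studied before. Hjort and Fenstad [14] count the errors above a given size, and Duchi and Haque [8] give lower bounds for time-uniform error. The closest work we know is that of Cohen et al. [7]. They show that a cost for switching an estimate leads to a band of inaction, which for small costs is approximately a confidence interval. Bayesian efficiency under lifetime adjustment costs is the subject of the recent preprint [17].

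Our methods also have clear precedents. Bands of inaction, and the use of a test function to verify their optimality, come from singular stochastic control [3, 15]; asymptotic lower bounds for tracking are developed in [6]. We combine these ideas with the integration by parts behind the van Trees inequality [11] to obtain an almost-everywhere bound in the style of Bahadur [2]. The constant $c_*$ is also known from anytime prediction with two experts [12]. To our knowledge, the frontier (1) has not been obtained before for this or any other estimation problem.

After fixing notation, we prove the lower bound in Section 2 and treat Pareto-type distributions in Section 3. Section 4 compares the optimal paths with those of existing estimators, and Section 5 lists some open questions.

### 1.1 Notation and preliminaries

We write $\Rightarrow$ for convergence in distribution and $\|\cdot\|_p$ for the $L^p$ norm. The observations $X_1,X_2,\ldots$ are i.i.d. and nonnegative, with a continuous Pareto-type distribution. The tail condition we use is that $L$ is differentiable for large $x$ and
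$$\frac{xL'(x)}{L(x)}=\mathrm o\big((\log x)^{-1/2}\big)\quad\text{as }x\to\infty. \tag{2}$$
The assumption in [1] is that this ratio is $\mathrm o\big((\log x)^{-1}(\log\log x)^{-2-\eta}\big)$ for some $\eta>0$. Hence (2) covers all the examples listed there, including the Fréchet, Burr and absolute Student distributions.

Fix $\delta\in(0,1)$, an integer $m\ge2$ and a threshold $A>0$, and let $a:=\delta^{-1/m}$. Starting from $t_0:=0$ and $u_0:=A$, define
$$t_{n+1}:=\inf\{t>t_n:X_t>u_n\},\qquad u_{n+1}:=\delta\max\{X_1,\ldots,X_{t_{n+1}}\},$$
$$G_{n+1}:=\left\lceil\log_a(X_{t_{n+1}}/u_n)\right\rceil-1.$$
The $X_{t_n}$ are the geometric records, beginning with the first observation above $A$. Throughout, $n$ counts geometric records, whereas in [1] it counts ordinary records.

The sequence $\{G_n\}$ is a recoding of the sample $(\mathbf K,\mathbf S,\mathbf V)$ of [1]. Indeed, $G_1=K_1$. After that, a value $G_j<m$ is a near-record with index $V=G_j$, and a value $G_j\ge m$ is a record with index $K=G_j-m$.

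Let $\mathcal H_n$ be the $\sigma$-algebra of the observations up to the stopping time $t_n$. Then
$$\mathbb P(G_{n+1}\ge k\mid\mathcal H_n)=\frac{\overline F(a^ku_n)}{\overline F(u_n)},\qquad k=0,1,\ldots. \tag{3}$$
By the *Pareto model* we mean $\overline F(x)=(x/D)^{-\gamma}$ for $x>D$, with $A\ge D/\delta$. In this model the $G_n$ are i.i.d., with $\mathbb P(G_n\ge k)=\beta^k$ and $\beta:=a^{-\gamma}$. Their mean is $\mu:=\beta/(1-\beta)$ and their standard deviation is $v:=\sqrt\beta/(1-\beta)$.

With these constants, define for any $F$
$$\sigma=\sigma(\gamma):=\frac1{v\log a}=\frac{a^{\gamma/2}-a^{-\gamma/2}}{\log a},\qquad \xi_i:=\frac{\mu-G_i}{v},\qquad W_n:=\frac1{\sqrt n}\sum_{i=1}^n\xi_i.$$
In the Pareto model, the score of $(G_1,\ldots,G_n)$ is $\sqrt n\,W_n/\sigma$, so the Cramér–Rao bound is $\sigma^2/n$.

Let $h(x):=\log_a(1+1/x)$, so that $h(\mu)=\gamma$ and $h'(\mu)=-\sigma/v$. With $\overline G_n$ the mean of $G_1,\ldots,G_n$, put
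$$\hat\gamma_n:=h\big(\max\{\overline G_n,1/n\}\big),\qquad \hat\sigma_n:=\sigma(\hat\gamma_n).$$
As soon as some $G_j$ is positive, $\hat\gamma_n$ is exactly the on-line maximum likelihood estimator (MLE) of [1, Remark 3.11].

**Definition 1.1.** An *estimation path* is a sequence $\{\tilde\gamma_n\}$ in which $\tilde\gamma_n$ is a real function of $G_1,\ldots,G_n$. Its *remaining length* is
$$\Lambda_n:=\sum_{i\ge n}|\tilde\gamma_{i+1}-\tilde\gamma_i|.$$
Its *risk index* and *length index* are
$$r:=\limsup_{n\to\infty}\frac{n\,\mathbb E(\tilde\gamma_n-\gamma)^2}{\sigma^2},\qquad \ell:=\limsup_{n\to\infty}\frac{\sqrt n\,\mathbb E\Lambda_n}{\sigma}.$$

## 2 A lower bound for the Pareto distribution

We compare an arbitrary path with the MLE. Their standardized distance tends to grow while the path stays still, so a consistent path must keep moving. The proof measures how much movement is needed.

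The first lemma collects the required properties of the MLE. Its proof is given in Section 3.1. Write
$$Z_n:=\frac{\sqrt n\,(\hat\gamma_n-\gamma)}\sigma,\qquad e_n:=\frac{\sqrt{n+1}\,(\hat\gamma_{n+1}-\hat\gamma_n)}\sigma.$$

**Lemma 2.1.** *Assume (2). For every $p\ge1$:*

a) *The norms $\|\xi_n\|_p$ and $\|W_n\|_p$ are bounded, and $\mathbb E(\xi_{n+1}^2\mid\mathcal H_n)\to1$ in $L^1$. The processes $n^{-1/2}\sum_{i\le nt}\xi_i$, $0\le t\le1$, converge in distribution to a standard Brownian motion $W$.*

b) $\|Z_n-W_n\|_p+\|\hat\sigma_n-\sigma\|_p=\mathrm O(n^{-1/2})$.

c) $\|e_n-\xi_{n+1}/\sqrt n\|_p=\mathrm O(n^{-1})$ *and* $\|\mathbb E(e_n\mid\mathcal H_n)+W_n/n\|_1=\mathrm o(n^{-1})$.

Given an estimation path, define
$$x_n:=\frac{\sqrt n\,(\tilde\gamma_n-\hat\gamma_n)}\sigma,\qquad y_n:=\frac{\sqrt{n+1}\,(\tilde\gamma_n-\hat\gamma_{n+1})}\sigma=\sqrt{1+1/n}\;x_n-e_n.$$
Thus $y_n$ is the value that $x_{n+1}$ would take if the estimate were not revised. With $d_n:=\mathbb E|x_{n+1}-y_n|$, we have
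$$\mathbb E\Lambda_n=\sigma\sum_{i\ge n}\frac{d_i}{\sqrt{i+1}}. \tag{4}$$

We call $g$ a *test function* if it is odd and differentiable, and $g'$ is Lipschitz with compact support. Such a function is bounded. Its primitive $\psi(x):=\int_0^xg(t)\,dt$ is even and Lipschitz.

**Lemma 2.2.** *Assume (2), and consider an estimation path with $\limsup_n\mathbb E|x_n|<\infty$. For every test function $g$,*
$$\mathbb E\psi(y_n)-\mathbb E\psi(x_n)=\frac1{2n}\,\mathbb E\big[g'(x_n)+x_ng(x_n)+2g(x_n)W_n\big]+\mathrm o(n^{-1}).$$

*Proof.* Let $s:=\sqrt{1+1/n}$. For $1\le t\le s$, the differences $g(tx)-g(x)$ and $g'(tx)-g'(x)$ vanish for $x$ outside a fixed compact set and are uniformly $\mathrm O(1/n)$. Therefore
$$\psi(sx)-\psi(x)=\int_1^sxg(tx)\,dt=\frac{xg(x)}{2n}+\mathrm O\left(\frac{1+|x|}{n^2}\right).$$
Since $g'$ is Lipschitz,
$$\psi(y_n)-\psi(sx_n)=-g(sx_n)e_n+\tfrac12g'(sx_n)e_n^2+\mathrm O(|e_n|^3).$$
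By Lemma 2.1, $\mathbb E|e_n|^3=\mathrm O(n^{-3/2})$. Also, up to errors that are $\mathrm o(1/n)$ in $L^1$,
$$\mathbb E(e_n\mid\mathcal H_n)=-W_n/n,\qquad \mathbb E(e_n^2\mid\mathcal H_n)=1/n.$$
As $x_n$ is $\mathcal H_n$-measurable and $g,g'$ are bounded, the result follows by taking expectations. ∎

The term $g(x_n)W_n$ reflects the possibility that a path deviates from the MLE in the direction of the true parameter. The next lemma shows that it can do so systematically only for a null set of parameters.

**Lemma 2.3.** *In the Pareto model, fix an estimation path and a test function $g$, and let $f_n(\gamma):=\mathbb E_\gamma[g(x_n)W_n]$. Then, for Lebesgue-almost every $\gamma$,*
$$\limsup_{n\to\infty}\frac1{\log n}\sum_{i=1}^n\frac{f_i(\gamma)}i\ge0.$$

*Proof.* Let $\phi_n(\gamma):=\mathbb E_\gamma g(x_n)$. Both $|\phi_n|$ and $|f_n|$ are at most $\sup|g|$.

The variable $\sigma(\gamma)x_n$ is a statistic, and $xg'(x)$ is bounded. We may therefore differentiate the series defining $\phi_n$ term by term, which gives
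$$\phi_n'(\gamma)=\frac{\sqrt n}{\sigma(\gamma)}f_n(\gamma)-\frac{\sigma'(\gamma)}{\sigma(\gamma)}\,\mathbb E_\gamma[x_ng'(x_n)].$$
Hence $\int_Jf_n/\sigma\,d\gamma=\mathrm O(n^{-1/2})$ for every compact interval $J\subset(0,\infty)$.

The integrands are uniformly bounded on $J$. Approximating by finite unions of intervals, we obtain $\int_Bf_n/\sigma\,d\gamma\to0$ for every Borel set $B\subset J$. The same then holds for the logarithmic averages in the statement. By the reverse Fatou lemma, their upper limit, divided by $\sigma$, has a nonnegative integral over every such $B$. It is thus nonnegative almost everywhere. ∎

We can now prove the lower bound. By Lemma A.1 in the Appendix, $Q$ increases on $[0,c_*]$ from $0$ to $1/c_*$.

**Theorem 2.4.** *Consider any estimation path in the Pareto model. There is a Lebesgue-null set $\mathcal N$ with the following property. If $\gamma\notin\mathcal N$, $\tilde\gamma_n\to\gamma$ in probability and $\ell<\infty$, then:*

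a) $\ell\ge c_*$;

b) $r\ge c/Q(c)$, *where $c\in(0,c_*]$ is determined by $Q(c)=1/\ell$;*

c) $r\ge1+1/(3\ell^2)$.

*Proof.* For $0<c\le c_*$, let $g_c$ be the odd function equal to $Q(x)-Q'(c)x$ on $[0,c]$ and constant on $[c,\infty)$. By Lemma A.1, it is a test function, $|g_c|\le g_c(c)$, and
$$g_c'(x)+xg_c(x)\ge1-Q'(c)(1+x^2),\qquad x\in\mathbb R. \tag{5}$$
For each $K\in\mathbb N$, fix a test function $\chi_K$ such that $\chi_K(x)=x$ on $[-K,K]$ and $\chi_K(x)$ always lies between $0$ and $x$.

Let $\mathcal N$ be the union of the exceptional sets of Lemma 2.3 for the countably many functions
$$g_{c_*}\quad\text{and}\quad g_c+Q'(c)\chi_K,\qquad c\in(0,c_*)\cap\mathbb Q,\quad K\in\mathbb N.$$

Fix $\gamma$ as in the statement. Since $\ell<\infty$, the path converges almost surely, and its limit must be $\gamma$. Hence $|\tilde\gamma_n-\gamma|\le\Lambda_n$. It follows that $\sqrt n\,\mathbb E\Lambda_n$ and $\mathbb E|x_n|$ are bounded for $n\ge n_0$, for some $n_0$. We write
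$$\langle z_i\rangle_n:=\frac1{\log n}\sum_{i=n_0}^n\frac{z_i}i.$$

By (4), $\sigma d_i=\sqrt{i+1}\,(\mathbb E\Lambda_i-\mathbb E\Lambda_{i+1})$. Summation by parts yields
$$\sum_{i=n_0}^nd_i\le\mathrm O(1)+\sum_{i=n_0+1}^n\frac{\mathbb E\Lambda_i}{2\sigma\sqrt i}\le\left(\frac\ell2+\mathrm o(1)\right)\log n. \tag{6}$$
The primitive $\psi$ of $g_c$ has Lipschitz constant $g_c(c)$, so
$$g_c(c)\,d_i\ge\big[\mathbb E\psi(y_i)-\mathbb E\psi(x_i)\big]+\big[\mathbb E\psi(x_i)-\mathbb E\psi(x_{i+1})\big].$$
When we sum over $i$, the second bracket telescopes to a bounded quantity. Lemma 2.2 and (6) therefore give
$$g_c(c)\,\ell+\mathrm o(1)\ge\big\langle\mathbb E[g_c'(x_i)+x_ig_c(x_i)]\big\rangle_n+2\big\langle\mathbb E[g_c(x_i)W_i]\big\rangle_n. \tag{7}$$

Take first $c=c_*$, for which $Q'(c)=0$ and $g_c(c)=1/c_*$. By (5) and Lemma 2.3, the right-hand side of (7) has upper limit at least $1$. This proves a).

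For b), we may assume $r<\infty$. Since $\sqrt n(\tilde\gamma_n-\gamma)/\sigma=x_n+Z_n$, the norms $\|x_n\|_2$ are bounded for $n\ge n_0$, after increasing $n_0$ if necessary. Lemma 2.1 b) and $\mathbb EW_n^2=1$ give
$$r+\mathrm o(1)\ge1+\mathbb Ex_n^2+2\,\mathbb E[x_nW_n].$$
By the Hölder and Chebyshev inequalities,
$$\big|\mathbb E[(x_n-\chi_K(x_n))W_n]\big|\le\|x_n\|_2\|W_n\|_4\,\mathbb P(|x_n|>K)^{1/4}\le CK^{-1/2},$$
with $C$ independent of $n\ge n_0$ and $K$. Thus
$$r+\mathrm o(1)\ge\big\langle1+\mathbb Ex_i^2\big\rangle_n+2\big\langle\mathbb E[\chi_K(x_i)W_i]\big\rangle_n-2CK^{-1/2}. \tag{8}$$

Let $c\in(0,c_*)$ be rational, so that $0<Q'(c)<1$. Add $Q'(c)$ times (8) to (7) and use (5):
$$g_c(c)\,\ell+Q'(c)\,r+\mathrm o(1)\ge1+2\big\langle\mathbb E\big[(g_c+Q'(c)\chi_K)(x_i)\,W_i\big]\big\rangle_n-2CK^{-1/2}.$$
We take the upper limit in $n$, using $\gamma\notin\mathcal N$, and then let $K\to\infty$. This gives
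$$\big(Q(c)-cQ'(c)\big)\,\ell+Q'(c)\,r\ge1. \tag{9}$$
By continuity, (9) holds for every $c\in(0,c_*)$.

The coefficient of $\ell$ in (9) is nonnegative. Hence, whenever $\ell\le1/Q(c)$, inequality (9) implies $r\ge c/Q(c)$. This proves b) when $\ell>c_*$, and the case $\ell=c_*$ follows by letting $c\uparrow c_*$.

Finally, c) follows from b) and Lemma A.1 b). ∎

**Remark 2.5.** For almost every $\gamma$, an efficient path ($r=1$) has $\ell=\infty$. The exceptional set cannot be removed, since the constant path $\tilde\gamma_n\equiv\gamma_0$ has $r=\ell=0$ at $\gamma_0$. The consistency assumption is automatic when $r<\infty$.

**Remark 2.6.** Discretization plays no essential role. In the Pareto model, the exact values of the geometric records are equivalent to the variables $\log(X_{t_j}/u_{j-1})$, which are i.i.d. exponential with rate $\gamma$. The proofs apply to these variables with $\mu=v=1/\gamma$, $h(x)=1/x$ and $\sigma=\gamma$. Theorem 2.4 therefore holds, with $\sigma$ replaced by $\gamma$, for paths that use the exact values. Note that $\sigma(\gamma)\to\gamma$ as $m\to\infty$.

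## 3 Optimal estimation paths for Pareto-type samples

The proof of Theorem 2.4 suggests how to obtain equality. The variable $x_n$ should stay in $[-c,c]$, where (5) is an identity, and the estimate should be revised only at the endpoints, where $|g_c|$ is largest.

**Definition 3.1.** Given $c>0$, let
$$I_n:=\left[\hat\gamma_n-\frac{c\,\hat\sigma_n}{\sqrt n},\ \hat\gamma_n+\frac{c\,\hat\sigma_n}{\sqrt n}\right].$$
The *band estimator* starts at $\tilde\gamma_1^c:=\hat\gamma_1$. For $n\ge2$, $\tilde\gamma_n^c$ is the point of $I_n$ closest to $\tilde\gamma_{n-1}^c$.

This estimator uses the same measurements as the MLE and stores one additional number. In the next two results, $x_n$, $y_n$, $d_n$ and $\Lambda_n$ refer to it. The following lemma is proved in Section 3.1.

**Lemma 3.2.** *Assume (2). Then $(x_n,W_n)\Rightarrow(U,Z)$, where $Z$ is standard normal and $U$ is symmetric, takes values in $[-c,c]$ and is independent of $Z$.*

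**Theorem 3.3.** *Assume (2), and let $\delta\in(0,1)$, $m\ge2$, $A>0$ and $c>0$. Then, as $n\to\infty$:*

a) *The path $\{\tilde\gamma_n^c\}$ has finite length and converges to $\gamma$, almost surely.*

b) *$\sqrt n(\tilde\gamma_n^c-\gamma)\Rightarrow\sigma(Z+U)$, where $Z$ is standard normal and $U$ is independent of $Z$, with density proportional to $e^{x^2/2}$ on $[-c,c]$.*

c) *The risk and the remaining length satisfy*
$$n\,\mathbb E(\tilde\gamma_n^c-\gamma)^2\to\frac{c\,\sigma^2}{Q(c)},\qquad \sqrt n\,\mathbb E\Lambda_n\to\frac\sigma{Q(c)}.$$

*In particular, every point of the curve (1) is attained.*

*Proof.* Let $c_n:=c\hat\sigma_n/\sigma$. Since $|x_n|\le c_n$, Lemma 2.1 shows that $x_n$ is bounded in every $L^p$. Together with Lemma 3.2, this makes the expectations in Lemma 2.2 converge. As $\mathbb E[g(U)Z]=0$, every test function $g$ satisfies
$$\mathbb E\psi(y_n)-\mathbb E\psi(x_n)=\frac{\kappa_g+\mathrm o(1)}{2n},\qquad \kappa_g:=\mathbb E[g'(U)+Ug(U)]. \tag{10}$$

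Next, $x_{n+1}$ is the projection of $y_n$ onto $[-c_{n+1},c_{n+1}]$. If the two differ, they have the same sign and
$$|x_{n+1}|=c_{n+1}<|y_n|\le\sqrt{1+1/n}\;c_n+|e_n|.$$
Define
$$\eta_n:=|c_{n+1}-c|+\big|\sqrt{1+1/n}\;c_n-c\big|+|e_n|.$$
When a revision occurs, the interval $[\,|x_{n+1}|,|y_n|\,]$ has length at most $\eta_n$ and lies within distance $\eta_n$ of $c$. Since $\psi$ is even, in all cases
$$\Big|\psi(y_n)-\psi(x_{n+1})-g(c)\,|y_n-x_{n+1}|\Big|\le\sup|g'|\;\eta_n\,|y_n-x_{n+1}|.$$

By Lemma 2.1, $\|\eta_n\|_4=\mathrm O(n^{-1/2})$. Splitting according to whether $\eta_n\le n^{-1/4}$, we get
$$\mathbb E\big[\eta_n|y_n-x_{n+1}|\big]\le n^{-1/4}d_n+n^{1/2}\,\mathbb E\eta_n^4=n^{-1/4}d_n+\mathrm O(n^{-3/2}).$$
Combining this with (10) gives
$$\big(g(c)+\mathrm o(1)\big)\,d_n=\frac{\kappa_g+\mathrm o(1)}{2n}+\pi_n-\pi_{n+1}, \tag{11}$$
where $\pi_n:=\mathbb E\psi(x_n)-\mathbb E\psi(U)\to0$.

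We now insert (11) into (4). By summation by parts,
$$\left|\sum_{i\ge n}\frac{\pi_i-\pi_{i+1}}{\sqrt{i+1}}\right|\le\frac{2\sup_{i\ge n}|\pi_i|}{\sqrt{n+1}}=\mathrm o(n^{-1/2}),$$
while $\sum_{i\ge n}(2i\sqrt{i+1})^{-1}\sim n^{-1/2}$. Consequently, for every test function with $g(c)>0$,
$$\frac{\sqrt n\,\mathbb E\Lambda_n}\sigma\to\frac{\kappa_g}{g(c)}. \tag{12}$$

Let $f$ be a smooth, positive, even function. Using a smooth even cutoff, choose a test function such that
$$g(x)=e^{-x^2/2}\int_0^xf(t)e^{t^2/2}\,dt,\qquad |x|\le c.$$
Then $g'+xg=f$ on $[-c,c]$, so $\kappa_g=\mathbb Ef(U)$. Taking $f=1$ shows that the limit in (12) is $1/Q(c)$. That limit does not depend on $g$, so for general $f$,
$$\mathbb Ef(U)=\frac{g(c)}{Q(c)}=\frac{\int_0^cf(t)e^{t^2/2}\,dt}{\int_0^ce^{t^2/2}\,dt}.$$
Since $U$ is symmetric, this identifies its density. Part b) follows from $\sqrt n(\tilde\gamma_n^c-\gamma)/\sigma=x_n+Z_n$ and Lemmas 2.1 and 3.2.

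For $f(x)=1+x^2$ we have $g(x)=x$ on $[-c,c]$, whence $1+\mathbb EU^2=c/Q(c)$. By uniform integrability, this is the limit of $\mathbb E(x_n+Z_n)^2$, which completes c).

Finally, $\Lambda_n$ is almost surely finite by c). The path therefore converges almost surely, and its limit is $\gamma$ by b). ∎

We now show that some restriction on the tail is needed for finite length, whatever estimator is used. The construction is a diagonal argument of the kind familiar from theorems on arbitrarily slow convergence.

**Theorem 3.4.** *Let $T_N=T_N(X_1,\ldots,X_N)$ be real-valued estimators based on the complete sample. Suppose that they converge in probability to the tail index for every continuous Pareto-type distribution with eventually constant $L$. Then, for every $\gamma>0$, there is a continuous Pareto-type distribution with index $\gamma$ and $xL'(x)/L(x)\to0$ under which*
$$\sum_{N\ge1}|T_{N+1}-T_N|=\infty\quad\text{a.s.}$$

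*Proof.* Let $\gamma_k:=\gamma\big(1+(-1)^k/(2k)\big)$, so that $\gamma_k\to\gamma$ and $\sum_k|\gamma_{k+1}-\gamma_k|=\infty$. We construct distributions
$$\overline F_k(x)=\exp\left(-\int_0^{\log x}\lambda_k(s)\,ds\right),\qquad x\ge1,$$
where $\lambda_k$ is positive, continuous and equal to $\gamma_k$ on $[s_k+1,\infty)$. Start with $s_1=0$ and $\lambda_1\equiv\gamma_1$.

Given $F_k$, the hypothesis provides $N_k>N_{k-1}$, with $N_0=0$, such that
$$\mathbb P_{F_k}\big(|T_{N_k}-\gamma_k|>k^{-2}\big)\le2^{-k}.$$
Choose $s_{k+1}>s_k+1$ with $N_k\overline F_k(e^{s_{k+1}})\le2^{-k}$. Let $\lambda_{k+1}$ agree with $\lambda_k$ on $[0,s_{k+1}]$, move linearly to $\gamma_{k+1}$ on the next unit interval, and then stay constant.

The functions $\lambda_k$ converge to a continuous function $\lambda$ with $\lambda(s)\to\gamma$. The corresponding distribution $F$ has index $\gamma$, and
$$xL'(x)/L(x)=\gamma-\lambda(\log x)\to0.$$
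It agrees with $F_k$ up to $e^{s_{k+1}}$. Hence samples of size $N_k$ from $F$ and $F_k$ are within $2^{-k}$ in total variation, and
$$\mathbb P_F\big(|T_{N_k}-\gamma_k|>k^{-2}\big)\le2^{1-k}.$$
By the Borel–Cantelli lemma, almost surely $|T_{N_k}-\gamma_k|\le k^{-2}$ for all large $k$. Thus $\sum_k|T_{N_{k+1}}-T_{N_k}|=\infty$, and the triangle inequality completes the proof. ∎

### 3.1 Proofs of Lemmas 2.1 and 3.2

*Proof of Lemma 2.1.* For large $u$, let $\varepsilon(u):=\sup_{x\ge u}|xL'(x)/L(x)|$. By (2), $\varepsilon(u)=\mathrm o((\log u)^{-1/2})$. Choose $u_*$ with $\varepsilon(u_*)\le\gamma/2$. For $u\ge u_*$, the Mean Value Theorem gives $|\log(L(a^ku)/L(u))|\le\varepsilon(u)k\log a$, and so
$$\left|\frac{\overline F(a^ku)}{\overline F(u)}-\beta^k\right|\le\varepsilon(u)\,k\,\beta^{k/2}\log a. \tag{13}$$
For $\delta A\le u\le u_*$, the ratio is at most $\overline F(a^k\delta A)/\overline F(u_*)=\mathrm O(\beta^{k/2})$. By (3), each conditional moment of $G_{n+1}$ is therefore bounded by a constant. On $\{u_n\ge u_*\}$, the first two differ from their values in the Pareto model by $\mathrm O(\varepsilon(u_n))$.

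The number
$$p_0:=\inf_{u\ge\delta A}\frac{\overline F(a^{m+1}u)}{\overline F(u)}$$
is positive. The thresholds $u_1,u_2,\ldots$ are nondecreasing, and $G_{i+1}\ge m+1$ implies $u_{i+1}\ge au_i$. This event has conditional probability at least $p_0$. By the Azuma–Hoeffding inequality, there is $\theta>0$ such that $u_n\ge e^{\theta n}$ outside an event of exponentially small probability. Hence
$$\|\mathbb E(\xi_{n+1}\mid\mathcal H_n)\|_p+\|\mathbb E(\xi_{n+1}^2\mid\mathcal H_n)-1\|_p=\mathrm o(n^{-1/2}). \tag{14}$$

In particular, $\sum_{i\le n}|\mathbb E(\xi_i\mid\mathcal H_{i-1})|$ is $\mathrm o(\sqrt n)$ in $L^p$. The martingale differences $\xi_i-\mathbb E(\xi_i\mid\mathcal H_{i-1})$ have bounded moments of all orders, and their conditional variances tend to $1$ in $L^1$. Part a) now follows from Burkholder's inequality and the functional central limit theorem for martingales [5, Section 18].

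For b) and c), consider the event on which both $\overline G_n$ and $\overline G_{n+1}$ lie in $[\mu/2,3\mu/2]$. By a), its complement has probability $\mathrm O(n^{-q})$ for every $q$. Since $\hat\gamma_n$ and $\hat\sigma_n$ are deterministically $\mathrm O(n)$, the complement is negligible in all the norms below.

On this event, Taylor's formula and $\overline G_n-\mu=-vW_n/\sqrt n$ give b). Moreover,
$$\overline G_{n+1}-\overline G_n=-\frac v{n+1}\left(\xi_{n+1}-\frac{W_n}{\sqrt n}\right).$$
Let $\rho_n:=h'(\overline G_n)/h'(\mu)$ if $\overline G_n\in[\mu/2,3\mu/2]$, and $\rho_n:=1$ otherwise. This variable is bounded and $\mathcal H_n$-measurable, and $\|\rho_n-1\|_p=\mathrm O(n^{-1/2})$. Expanding $h$ around $\overline G_n$, we obtain
$$\left\|e_n-\frac{\rho_n}{\sqrt{n+1}}\left(\xi_{n+1}-\frac{W_n}{\sqrt n}\right)\right\|_p=\mathrm O(n^{-3/2}).$$
The first claim in c) is immediate. The second follows by conditioning on $\mathcal H_n$ and using (14). ∎

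*Proof of Lemma 3.2.* Fix $k\in\mathbb N$. For $t\in[2^{-k},1]$ and $i=\lfloor nt\rfloor$, the endpoints of $\sqrt n(I_i-\hat\gamma_n)/\sigma$ are
$$b_n^\pm(t):=\sqrt{n/i}\;Z_i-Z_n\pm c\sqrt{n/i}\;\hat\sigma_i/\sigma.$$
By Lemma 2.1 b) with $p=4$ and a union bound, the maxima of $|Z_i-W_i|$ and $|\hat\sigma_i-\sigma|$ over these indices tend to zero in probability. Lemma 2.1 a) then gives $(b_n^-,b_n^+,W_n)\Rightarrow(b^-,b^+,W(1))$, where
$$b^\pm(t):=\frac{W(t)}t-W(1)\pm\frac c{\sqrt t}.$$
The processes $b^\pm$ are continuous on $(0,1]$. They are independent of $W(1)$, since the joint law is Gaussian and the covariances vanish.

Restart the recursion of Definition 3.1 at index $\lfloor n2^{-k}\rfloor$, from the left endpoint of the corresponding interval. Let $x_n^{(k)}$ be the resulting value of $x_n$. Projection onto $[b^-,b^+]$ is the map $z\mapsto\max\{b^-,\min\{b^+,z\}\}$, so induction gives
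$$x_n^{(k)}=\sup_{2^{-k}\le s\le1}\min\left\{b_n^-(s),\ \inf_{s\le t\le1}b_n^+(t)\right\}.$$
This is a discrete form of the explicit formula for two-sided reflection [16].

The right-hand side is Lipschitz for the uniform norm. Thus $(x_n^{(k)},W_n)\Rightarrow(U^{(k)},W(1))$, where $U^{(k)}$ is the same functional of $b^\pm$. The variables $U^{(k)}$ lie in $[-c,c]$ and increase with $k$. Their limit $U$ is independent of $W(1)$.

It remains to remove the restart. The composition of the projections onto two intervals is the projection onto their intersection if they meet, and is constant otherwise. By induction, $x_n=x_n^{(k)}$ unless the intervals $I_i$, $\lfloor n2^{-k}\rfloor\le i\le n$, have a common point.

By the portmanteau theorem, $\limsup_n\mathbb P(x_n\ne x_n^{(k)})$ is therefore at most the probability that
$$\left|\frac{W(t)}t-\frac{W(2t)}{2t}\right|\le\frac c{\sqrt t}+\frac c{\sqrt{2t}}\qquad\text{for all }t\in\{2^{-1},\ldots,2^{-k}\}.$$
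By time inversion, these differences are independent centered normal variables with variances $1/(2t)$. The probability is thus $\mathbb P\big(|Z|\le c(1+\sqrt2)\big)^k$, which tends to zero as $k\to\infty$.

The approximation theorem for weak convergence [5, Theorem 3.2] now gives $(x_n,W_n)\Rightarrow(U,W(1))$. Applying the same argument to the reflected intervals $-I_i$ replaces $W$ by $-W$ and shows that $-x_n\Rightarrow U$. Hence $U$ is symmetric. ∎

## 4 Comparison with existing estimators

We first quantify the difference in smoothness observed in [1]. Let $H_N$ be Hill's estimator based on the $k+1$ largest of $N$ observations, $X_{(1)}\ge\cdots\ge X_{(k+1)}$:
$$H_N:=\left(\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k+1)}}\right)^{-1}.$$
As in the simulations of [1], $k$ is fixed.

**Proposition 4.1.** *In the Pareto model, the following hold over the first $N$ observations.*

a) *For fixed $k\ge2$, the path of Hill's estimator has expected length $C_k\log N+\mathrm O(1)$, where $0<C_k<\infty$.*

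b) *The path of the geometric-record MLE has length $\sigma\,\mathbb E|\xi_1|\log\log N+\mathrm O(1)$ almost surely.*

*Proof.* For a), let $N\ge k+2$. The rank of $X_N$ is uniform and independent of the order statistics, and $H_N=H_{N-1}$ unless $X_N$ is among the $k+1$ largest values. For each such rank, both estimates are functions of the ratios of the $k+2$ largest order statistics. The joint law of these ratios does not depend on $N$. Hence $\mathbb E|H_N-H_{N-1}|=C_k/N$ with $C_k>0$. The constant is finite because $\mathbb EH_N=\gamma k/(k-1)$.

For b), Lemma 2.1 c) gives
$$\sum_n\mathbb E\left|\hat\gamma_{n+1}-\hat\gamma_n-\frac{\sigma\xi_{n+1}}n\right|<\infty.$$
Also, $\sum_n(|\xi_{n+1}|-\mathbb E|\xi_1|)/n$ converges almost surely. The length up to the $n$-th geometric record is therefore $\sigma\,\mathbb E|\xi_1|\log n+\mathrm O(1)$.

The number of ordinary records among $N$ observations is almost surely asymptotic to $\log N$. The proportion of geometric records that are ordinary records tends to $\mathbb P(G_2\ge m)=\delta^\gamma$. Hence $n\sim\delta^{-\gamma}\log N$, and b) follows. ∎

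Both lengths diverge, although the MLE's does so much more slowly. The band estimator has finite length, and Table 1 shows its cost in accuracy. The entries are evaluations of (1), so they are asymptotic values and not simulation results.

**Table 1.** Points of the optimal frontier.

| $c$ | Asymptotic coverage of $I_n$ | Risk index $r$ | Length index $\ell$ |
|---|---|---|---|
| 0 (MLE) | 0 | 1 | $\infty$ |
| 0.25 | 0.197 | 1.021 | 4.084 |
| 0.50 | 0.383 | 1.086 | 2.172 |
| 0.75 | 0.547 | 1.202 | 1.603 |
| 1.00 | 0.683 | 1.380 | 1.380 |
| $c_*$ | 0.809 | 1.708 | 1.307 |

An increase of about 2% in mean squared error reduces the expected sum of all future revisions from infinity to about four standard errors. An increase of less than 9% reduces it to about 2.2 standard errors. Widening the band beyond $c_*$ is counterproductive: $Q$ then decreases, so both indices in Theorem 3.3 increase.

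## 5 Conclusions and future work

For estimators based on the sample of [1], the curve (1) is the exact trade-off between mean squared error and expected remaining path length in the Pareto model, up to a null set of tail indices. The smallest length index is $c_*$, and it requires a risk index of at least $c_*^2$. At the other end, $c/Q(c)=1+Q(c)^2/3+\mathrm O(c^4)$ as $c\to0$, so the constant $1/3$ in Theorem 2.4 c) is also sharp. The band estimator attains the whole curve under condition (2).

Two questions remain open here.

- The tail index is often monitored together with a scale parameter. The corresponding frontier for the Euclidean length of a vector of estimates appears to require a multidimensional version of (5).
- With the complete sample and a second-order condition on the tail, bias and variance are of the same order at the optimal rate. It would be interesting to find the exact trade-off between accuracy and length in that setting.

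## Appendix

**Lemma A.1.**

a) *The function $Q$ has exactly one positive critical point $c_*$, and $Q(c_*)=1/c_*$. It is strictly increasing and concave on $[0,c_*]$, and decreasing afterwards.*

b) *For $x\ge0$, we have $x\ge Q(x)+Q(x)^3/3$.*

c) *For $0<c\le c_*$, the function $g_c$ is a nondecreasing test function satisfying (5).*

*Proof.* We have $Q'=1-xQ$ and $Q''=-Q-xQ'$. If $Q'$ were positive on $[0,\infty)$, then $xQ(x)$ would tend to infinity, a contradiction. At any positive zero of $Q'$, we have $Q''=-Q<0$, so there is only one such zero. The two identities give the rest of a).

For $x\ge0$, the bound $Q'\le1$ gives $Q(x)\le x$, and hence $Q'\le1-Q^2$. Therefore
$$(Q+Q^3/3)'=Q'(1+Q^2)\le1-Q^4\le1,$$
which proves b).

On $[0,c]$, the derivative $g_c'(x)=Q'(x)-Q'(c)$ is nonnegative by concavity, and it vanishes at $c$. Thus $g_c$ is a nondecreasing test function. For $|x|\le c$, the identity $Q'+xQ=1$ gives equality in (5). For $|x|>c$,
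$$g_c'(x)+xg_c(x)=|x|g_c(c)\ge cg_c(c)=1-Q'(c)(1+c^2)\ge1-Q'(c)(1+x^2).\qquad ∎$$
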